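# How Many Group Tests Does a Monotone Detector Really Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized group testing, $d$ defective items are hidden among $n$, and a pool containing $x$ of them tests positive with probability $f(x)$, where $f$ is an arbitrary nondecreasing function. Cheng, Jaggi and Zhou bounded the optimal number of non-adaptive tests within a factor $d^{1+o(1)}$ and conjectured that their scheme is optimal up to a constant. We prove this conjecture, and we show that adaptive schemes cannot do better. For every monotone $f$ and $d\le n^\theta$ with $\theta<1$, the optimal number of tests is of order $\omega(f)^{-2}d\log n$, where $\omega(f)$ is an explicit modulus of continuity of $f$. The argument comes from the analysis of the explanation method LIME by Garreau and Mardaoui. We read a group test as a shape detector and compute its limit explanation. Integrating this explanation over the sampling density produces a good design. Conversely, an informative test must be correlated with individual defectives, and the total amount of such correlation is limited.

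## 1. Introduction

Group testing finds a few defective items in a large population by testing pools (Dorfman, 1943). In the textbook model, a pool is positive as soon as it contains one defective. Actual assays are noisy, suffer from dilution, or react only above a threshold. Cheng, Jaggi and Zhou (2023) cover these effects with one model: a pool with $x$ defectives is positive with probability $f(x)$, and $f$ is only assumed to be nondecreasing. They left the optimal number of tests for general $f$ open.

We approach this problem through interpretability. LIME (Ribeiro et al., 2016) explains a prediction on an image by switching superpixels on and off at random and regressing the output on the switches. Garreau and Mardaoui (2021) showed that the result concentrates around an explicit limit, computed this limit for shape detectors, and related it to integrated gradients. A shape detector is a group test whose defectives are the superpixels meeting the shape. In the language of pools, the method becomes:

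1. put each item in each pool independently with probability $p$;
2. test the pools;
3. estimate the regression coefficient of every item;
4. return the $d$ items with the largest coefficients.

This procedure looks at one item at a time and never uses past outcomes to choose a pool. Is there a monotone $f$ for which a more elaborate strategy needs far fewer tests? We show that there is none.

**Contributions.**

- We find the **optimal number of tests for every monotone test function**, up to constants that do not depend on the function.
- The lower bound holds for **fully adaptive schemes**, whereas the upper bound is attained by the four steps above.
- We prove **Conjecture 1 of Cheng, Jaggi and Zhou**, with universal constants, for all $n\ge 2d$.
- We deduce tight rates for the **dilution** and **linear gap** models, and the **exact leading constant** of approximate recovery for smooth test functions.
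- By grouping items into superpixels, we keep the optimal order of tests with a **decoding time polylogarithmic in $n$**.

**Related work.** The closest work is that of Cheng, Jaggi and Zhou (2023). Their bounds match when $f(0)$ and $1-f(d)$ stay away from zero, and for some specific functions such as thresholds and $f(x)=x/d$. In general they match only within a factor $d^{1+o(1)}$, and their converse concerns non-adaptive designs. Chan et al. (2013) studied the linear gap model. Arpino et al. (2021) studied dilution, with a converse for a Bernoulli design. Leading constants for threshold tests are the subject of van der Hofstad et al. (2026) and Coja-Oghlan et al. (2026). See Aldridge et al. (2019) for a survey.

Several of our tools are known. Decoding items separately goes back to Malyutov and Mateev (1980); see also Laarhoven (2014) and Scarlett and Cevher (2018). The decoders of Cheng, Jaggi and Zhou are of this type too. Integrating over the density in a square-root geometry is familiar from fingerprinting (Tardos, 2003; Huang and Moulin, 2012). The information budget in our converse is a form of *dependence balance* (Hekstra and Willems, 1989; Kramer and Gastpar, 2006; Sula et al., 2020). To our knowledge, the modulus $\omega$ and the inequalities involving it (Propositions 3 and 4, and Theorem 3) are new.

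**Organization of the paper.** Section 2 describes the model and the estimator, and Section 3 states the main results. Section 4 treats particular test functions, and Section 5 deals with decoding time. All proofs are in the appendix.

## 2. LIME for Group Testing

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.1 Tests and schemes

The set $\mathcal S$ of defectives is uniform among the subsets of $\{1,\dots,n\}$ of size $d\ge1$. The *test function* $f:\{0,\dots,d\}\to[0,1]$ is nondecreasing and non-constant. It may depend on $n$ and $d$, and both $f$ and $d$ are known. Given $\mathcal S$ and the past, a test on a pool $P$ returns $Y=1$ with probability $f(|P\cap\mathcal S|)$, and $Y=0$ otherwise.

A *scheme* performs $T$ tests and outputs a set $\hat{\mathcal S}$ of size $d$. It may be randomized. An *adaptive* scheme chooses each pool, and decides when to stop, using the previous outcomes. A *non-adaptive* scheme fixes all pools in advance. We set
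$$\mathrm{err}:=\mathbb E|\mathcal S\setminus\hat{\mathcal S}|/d .$$
Since $\mathrm{err}\le\mathbb P(\hat{\mathcal S}\ne\mathcal S)$, lower bounds for this criterion apply to exact recovery.

### 2.2 Sampling

Fix $\mathcal S$ and a density $p\in(0,1)$. Encode a pool by $z\in\{0,1\}^n$ with i.i.d. Bernoulli($p$) coordinates. For $N\sim\mathrm{Bin}(d,p)$ and $N'\sim\mathrm{Bin}(d-1,p)$, define
$$\mu(p):=\mathbb E f(N),\qquad \sigma^2(p):=\mu(p)(1-\mu(p)),\qquad \beta(p):=\mathbb E[f(N'+1)-f(N')]>0 .$$

### 2.3 Surrogate model

The *limit explanation* is the vector of slopes in the population least-squares regression of $Y$ on $z$.

**Proposition 1 (Expression of the limit explanation).** *The coefficient of item $j$ is*
$$\beta_j=\frac{\mathrm{Cov}(z_j,Y)}{p(1-p)}=\beta(p)\,\mathbf 1_{j\in\mathcal S}.$$
*Moreover, $\sum_j\beta_j=d\,\beta(p)=\mu'(p)$.*

At $p=1/2$, this is the large-bandwidth formula of Garreau and Mardaoui (2021). Their shape detector corresponds to $f(x)=\mathbf 1_{x=d}$, for which $\beta(1/2)=2^{1-d}$. The last identity is the Margulis–Russo formula. It says that the coefficients, integrated over $p$, add up to the change in mean response, as integrated gradients do (Sundararajan et al., 2017).

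There may be fewer tests than items, so we invert the known population covariance of $z$ instead of the empirical one. From $T$ independent tests $(z_t,Y_t)$, we compute
$$\hat\beta_j:=\frac1{Tp(1-p)}\sum_{t=1}^T(z_{t,j}-p)(Y_t-\mu(p)).$$
The *LIME scheme with density $p$* returns the $d$ items with the largest $\hat\beta_j$.

## 3. Main Results

For $a\in[0,1]$ and $x\in[0,d]$, set
$$u(a):=\sqrt a-\sqrt{1-a},\qquad v(x):=\sqrt x-\sqrt{d-x}=\sqrt d\;u(x/d).$$

**Definition 1 (Modulus of a test function).** With $x$ and $y$ ranging over integers,
$$\omega=\omega(f):=\max_{0\le x<y\le d}\ \frac{u(f(y))-u(f(x))}{1+v(y)-v(x)}\ \in(0,2].$$

The numerator is comparable to the Hellinger distance between the outcomes at $x$ and at $y$. The difference $v(y)-v(x)$ counts, up to a constant, the binomial standard deviations between $x$ and $y$. Thus $\omega$ measures the largest change in the outcome that a typical fluctuation of a random pool can cause.

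### 3.1 Concentration of $\hat\beta$

Define the signal-to-noise ratio
$$\kappa(p):=\frac{d\,p(1-p)\,\beta(p)^2}{\sigma^2(p)+\beta(p)} .$$

**Proposition 2 (Concentration of $\hat\beta$).** *For every fixed $\mathcal S$ and $p\in(0,1)$, the LIME scheme satisfies*
$$\mathbb E|\mathcal S\setminus\hat{\mathcal S}|\le 2n\exp\Big(-\frac{T\kappa(p)}{11d}\Big).$$

The density matters: for the shape detector, $\kappa(1/2)$ is exponentially small in $d$. A good density always exists.

**Proposition 3 (Choice of the density).** *There is $p\in[\frac1{2d},1-\frac1{2d}]$ such that $\kappa(p)\ge10^{-4}\omega^2$.*

The reason is that if the explanation were weak at every density, integrating it would show that $f$ varies too slowly. The two propositions together give our upper bound.

**Theorem 1 (Upper bound).** *Let $0<\eta\le d$. With the density of Proposition 3 and*
$$T\ge 1.1\cdot10^5\,\frac d{\omega^2}\log\frac{2n}\eta,$$
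*the LIME scheme satisfies $\mathbb E|\mathcal S\setminus\hat{\mathcal S}|\le\eta$ for every fixed $\mathcal S$. In particular, $\mathbb P(\hat{\mathcal S}\neq\mathcal S)\le\eta$.*

### 3.2 Adaptive schemes

In a non-adaptive design, the number of defectives in a pool is hypergeometric, hence concentrated. This can fail for an adaptive scheme. Given the past, the defectives may be strongly dependent, and one test may carry much more than $\omega^2$ nats. The next result shows that such a test must also be informative about the defectives taken one at a time.

**Proposition 4 (Information in one test).** *Let $X\in\{0,1\}^d$ have an arbitrary distribution, and let $\mathbb P(Y=1\mid X)=f(\sum_jX_j)$. Set $I:=I(X;Y)$ and $L:=\sum_jI(X_j;Y)$. Then*
$$I\le\sqrt2\,\omega\,\big(\sqrt I+4\sqrt L\big).$$

When the defectives are placed independently, the sum of the terms $L$ over a whole run cannot exceed the sum of the terms $I$. This yields our converse.

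**Theorem 2 (Lower bound).** *Let $n\ge2d$. Every adaptive scheme with $\mathrm{err}\le1/4$ satisfies*
$$\mathbb E\,T\ge\frac{d\log\lfloor n/d\rfloor}{300\,\omega^2}.$$

Taking $\eta=d/4$ and $\eta=1/n$ in Theorem 1, we obtain the following.

**Corollary 1 (Optimal number of tests).** *Let $n\ge2d$. For adaptive and non-adaptive schemes alike:*

1. *the least expected number of tests achieving $\mathrm{err}\le1/4$ is $\asymp\omega^{-2}d\log(n/d)$;*
2. *if $d\le n^\theta$ with $\theta<1$, the least expected number achieving $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\eta$, for any $\eta\in[1/n,1/4]$, is of order $\omega^{-2}d\log n$, with constants depending only on $\theta$.*

The numerical constants are far from sharp. Note also that the order of exact recovery is determined only when $\log(n/d)$ is comparable to $\log n$.

**Remark 1 (Monotonicity is needed).** For $f(x)=\mathbf 1_{x=d/2}$ and large $n$, adaptivity saves a factor $\gtrsim\sqrt d/\log d$. See Appendix D.4.

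### 3.3 The conjecture of Cheng, Jaggi and Zhou

For a defective $j$, write $P_+:=\mathbb P(Y=1\mid z_j=1)$ and $P_-:=\mathbb P(Y=1\mid z_j=0)$. To reach error probability $\varepsilon$, the scheme of Cheng, Jaggi and Zhou (2023, Eqs. (11) and (13)) uses
$$\Gamma(p):=C_0\,\frac{1-p}{p}\cdot\frac{\min\{P_+,1-P_-\}}{(P_+-\mu(p))^2}\,\log\frac{2n}\varepsilon$$
tests, where $C_0$ is a numerical constant. Their converse is of order $h(f)\,d\log(n/d)$, with
$$h(f):=\min_{1\le\chi\le n-1}\frac{\mathbb Ef(N_\chi)\,(1-\mathbb Ef(N_\chi))}{\mathrm{Var}\,f(N_\chi)} .$$
Here $N_\chi$ is the number of defectives in a fixed pool of size $\chi$, and sizes with zero variance are ignored. Their Conjecture 1 states that $\min_p\Gamma(p)/(h(f)\,d\log n)\in\Theta(1)$ for every monotone $f$.

**Theorem 3 (The conjecture holds).** *For all $n\ge2d$, all $\varepsilon\in(0,1)$ and every test function,*
$$h(f)\asymp\omega^{-2}\qquad\text{and}\qquad\inf_{p\in(0,1)}\Gamma(p)\asymp h(f)\,d\log\frac{2n}\varepsilon .$$

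## 4. Expression of $\omega$ for Simple Test Functions

### 4.1 Dilution and linear gap

**Proposition 5 (Computation of $\omega$).**

1. *Every test function satisfies $\omega\ge(f(d)-f(0))/(1+2\sqrt d)$.*
2. *(Dilution.) If $f(0)=0$ and $f(x)=1-(1-\rho)^x$ for $x\ge1$, with $\rho\in(0,1]$, then $\omega^2\asymp\rho$.*
3. *(Linear gap.) Let $1\le g\le b\le d/2$ be integers. If $f$ rises linearly from $f(b-g)=0$ to $f(b)=1$, then $\omega^2\asymp\min\{1,\sqrt b/g\}$.*

Suppose that $d\le n^\theta$. By the first item, $O(d^2\log n/(f(d)-f(0))^2)$ tests always suffice. This removes the factor $(\log\log d)^2$ from the general bound of Cheng, Jaggi and Zhou (2023, Lemma 2 and Theorem 1).

By the second, the rate $d\log n/\rho$ that Arpino et al. (2021) obtained for Bernoulli designs is optimal among all schemes, including adaptive ones.

By the third, the linear gap model needs order $\max\{1,g/\sqrt b\}\,d\log n$ tests. Chan et al. (2013) gave $O(g^2d\log n)$. For $f(x)=\min\{1,x/d^w\}$ with $0<w<1$ and $d^w$ an integer, the optimal order is $d^{1+w/2}\log n$. The bound stated for this function by Cheng, Jaggi and Zhou (2023, Remark 2) is $O(d^{1+w}\log n)$.

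### 4.2 Smooth test functions

For smooth responses, adaptivity and joint decoding do not even improve the leading constant.

**Proposition 6 (Exact constant, smooth case).** *Let $\varphi:[0,1]\to(0,1)$ be a fixed nondecreasing, non-constant $C^1$ function, let $f(x)=\varphi(x/d)$, and set*
$$J:=\max_{p\in[0,1]}\frac{p(1-p)\varphi'(p)^2}{\varphi(p)(1-\varphi(p))}.$$
*Let $d\to\infty$ and $n/d\to\infty$. Every adaptive scheme with $\mathrm{err}\to0$ has $\mathbb E T\ge(2-o(1))J^{-1}d^2\log(n/d)$. For every fixed $\epsilon>0$, the LIME scheme with a maximizing $p$ achieves $\mathrm{err}\to0$ with $T=\lceil(2+\epsilon)J^{-1}d^2\log(n/d)\rceil$.*

The functional in $J$ is known from the non-adaptive analysis of fingerprinting games (Huang and Moulin, 2012).

## 5. Superpixels and Fast Decoding

Computing all the $\hat\beta_j$ takes $O(nT)$ operations. Image LIME avoids working with individual pixels by switching whole superpixels, and the same can be done here. If no group of items contains two defectives, then testing unions of groups is a smaller instance of our problem with the same $f$. A few segmentations then reveal the labels of the defectives digit by digit. Hashing and encoding labels are standard in fast group testing; see Bondorf et al. (2019) and the references there.

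**Proposition 7 (Fast decoding).** *Let $n\ge2d$, $\eta\in(0,1)$ and $B:=\lceil(d^2+\log n)/\eta\rceil$. There is a non-adaptive scheme with $T\lesssim\omega^{-2}d\log(2n/\eta)$ tests and $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\eta$ whose decoder uses $O(B^2T)$ arithmetic operations.*

## 6. Conclusion

For every monotone test function, the number $\omega(f)$ determines the order of the optimal number of tests. A first-order explanation at a well-chosen density attains it, and adaptivity gains at most a constant factor.

Three questions remain open: the true worst-case value of this factor, the order of exact recovery for general $f$ when $d=n^{1-o(1)}$, and the cost of not knowing $f$ or $d$.

---

# Supplementary material

## Organization of the supplementary material

Appendix A proves the upper bound, Appendix B the adaptive lower bound, and Appendix C the conjecture. Appendix D covers Sections 4 and 5 and Remark 1. The standard facts (F1)–(F4) are listed in Appendix E.

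We repeatedly use the following *reflection*. Replacing $f(x)$ by $1-f(d-x)$, the count $N$ by $d-N$, and $Y$ by $1-Y$ gives another instance of the model. It has the same $\omega$, because $u(1-a)=-u(a)$ and $v(d-x)=-v(x)$. We also use $v(x+1)-v(x)\le2$ and
$$|u(a)-u(b)|=|\sqrt a-\sqrt b|+|\sqrt{1-a}-\sqrt{1-b}| .\tag{1}$$

## A. Study of $\hat\beta$

### A.1 Limit and concentration

*Proof of Proposition 1.* The covariance matrix of $z$ is $p(1-p)$ times the identity. The slopes are therefore
$$\frac{\mathrm{Cov}(z_j,Y)}{p(1-p)}=\mathbb E[Y\mid z_j=1]-\mathbb E[Y\mid z_j=0].$$
This equals $\beta(p)$ on $\mathcal S$ and $0$ elsewhere. It is also the partial derivative of $\mathbb EY$ with respect to the inclusion probability of item $j$, so the chain rule gives $\mu'=d\beta$. ∎

*Proof of Proposition 2.* Set $V:=(z_j-p)(Y-\mu)$, $c:=p(1-p)\beta$ and $Q:=p(1-p)(\sigma^2+\beta)$. Then $c\le Q$, $c^2/Q=\kappa(p)/d$, $|V|\le1$ and $\mathbb EV=c\,\mathbf 1_{j\in\mathcal S}$. We have
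$$(z_j-p)^2=p(1-p)+(1-2p)(z_j-p),\qquad (Y-\mu)^2=\sigma^2+(1-2\mu)(Y-\mu).$$
Multiplying and taking expectations,
$$\mathbb EV^2=p(1-p)\sigma^2+(1-2p)(1-2\mu)\mathbb EV\le Q .$$
By Bernstein's inequality (F3) with $M=2$,
$$\mathbb P\big(|\hat\beta_j-\beta_j|\ge\beta/2\big)\le2\exp\Big(-\frac{Tc^2/4}{2Q+2c/3}\Big)\le2\exp\Big(-\frac{T\kappa(p)}{11d}\Big).$$
For any threshold $\tau$,
$$|\mathcal S\setminus\hat{\mathcal S}|\le\#\{j\in\mathcal S:\hat\beta_j\le\tau\}+\#\{j\notin\mathcal S:\hat\beta_j>\tau\}.\tag{2}$$
Indeed, if some missed defective has a score above $\tau$, then so do all selected items, and the second term is at least $|\hat{\mathcal S}\setminus\mathcal S|=|\mathcal S\setminus\hat{\mathcal S}|$. Otherwise the first term suffices. Take $\tau=\beta/2$ and sum over $j$. ∎

### A.2 Choice of the density

*Proof of Proposition 3.* Let $\mathcal P:=[\frac1{2d},1-\frac1{2d}]$ and $\lambda:=\max_{\mathcal P}\sqrt\kappa$. We show that $\omega\le100\lambda$.

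For $p\in\mathcal P$, put $s:=\sqrt{dp(1-p)}\ge1/2$. The inequality $\kappa(p)\le\lambda^2$ gives $(s\beta)^2\le\lambda^2\sigma^2+2\lambda^2s\beta$. Solving this quadratic inequality,
$$s\beta\le\lambda(\sigma+2\lambda).\tag{3}$$
Define $\tilde u(a):=\sqrt{a+\lambda^2}-\sqrt{1-a+\lambda^2}$, so that $|\tilde u-u|\le\lambda$. Both $\mu$ and $1-\mu$ are at least $\sigma^2$, and $\sigma+2\lambda\le\sqrt{5(\sigma^2+\lambda^2)}$. Hence, for all $a\in[0,1]$,
$$\tilde u'(\mu)\le\frac{\sqrt5}{\sigma+2\lambda},\qquad|\tilde u(a)-\tilde u(\mu)|\le\frac{2\sqrt5\,|a-\mu|}{\sigma+2\lambda}.\tag{4}$$

**Integration along the path.** For $x\in\{0,\dots,d\}$, let $p_x$ be the point of $\mathcal P$ closest to $x/d$. By Proposition 1, (3) and (4), on $\mathcal P$,
$$(\tilde u\circ\mu)'(p)\le\frac{\sqrt5\,\lambda d}{s}\le2\sqrt5\,\lambda\sqrt d\;u'(p),$$
where we used $u'(p)\ge1/(2\sqrt{p(1-p)})$. For $x<y$ we have $[p_x,p_y]\subset[x/d,y/d]$. Integrating,
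$$\tilde u(\mu(p_y))-\tilde u(\mu(p_x))\le2\sqrt5\,\lambda\,(v(y)-v(x)).\tag{5}$$

**Comparison of $f(x)$ and $\mu(p_x)$.** Fix $p=p_x$ and let $N\sim\mathrm{Bin}(d,p)$. Put $F:=f(N)$, $Z:=N-dp$ and $\delta:=\mathbb E(F-\mu)_+=\mathbb E(F-\mu)_-$.

The integer $x$ is a median of $N$. This follows from (F4) if $0<x<d$, and from $(1-\frac1{2d})^d\ge\frac12$ otherwise. Since $f$ is monotone, we get $|f(x)-\mu|\le2\delta$.

Next we claim that
$$\mathrm{Cov}(F,N)\ge\delta\,\mathbb E|Z|/2.\tag{6}$$
Both $(F-\mu)_+$ and $-(F-\mu)_-$ have nonnegative covariance with $N$, by (F2). If $(F-\mu)_+$ vanishes on $\{Z<0\}$, the first covariance equals $\mathbb E[(F-\mu)_+Z_+]$, which is at least $\delta\,\mathbb EZ_+$ by (F2). Otherwise $(F-\mu)_-$ vanishes on $\{Z\ge0\}$, and the second equals $\mathbb E[(F-\mu)_-Z_-]\ge\delta\,\mathbb EZ_-$. Since $\mathbb EZ_\pm=\mathbb E|Z|/2$, this proves (6).

Now $\mathbb EZ^4\le3s^4+s^2\le7s^4$, so Hölder's inequality gives $\mathbb E|Z|\ge s^3/\sqrt{\mathbb EZ^4}\ge s/\sqrt7$. Also $\mathrm{Cov}(F,N)=s^2\beta$ by Proposition 1. Thus $|f(x)-\mu|\le4\sqrt7\,s\beta$, and (3) and (4) yield
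$$|\tilde u(f(x))-\tilde u(\mu(p_x))|\le8\sqrt{35}\,\lambda\le48\lambda.\tag{7}$$

Combining (5), (7) and $|\tilde u-u|\le\lambda$, we obtain, for all $x<y$,
$$u(f(y))-u(f(x))\le98\lambda+2\sqrt5\,\lambda\,(v(y)-v(x)).$$
Hence $\omega\le100\lambda$. ∎

## B. Study of adaptive schemes

### B.1 One test

*Proof of Proposition 4.* In this proof, $N:=\sum_jX_j$, $F:=f(N)$, $\mu:=\mathbb EF$, $\sigma^2:=\mu(1-\mu)$ and $\delta:=\mathbb E(F-\mu)_+$. We have $I=I(N;Y)=\mathbb E\,\mathrm{kl}(F\|\mu)$. If $\delta=0$, then $I=0$. So assume $\delta>0$, which forces $0<\mu<1$.

Define two laws for $N$ by
$$\mathbb E_\pm\, g(N):=\mathbb E[(F-\mu)_\pm\,g(N)]/\delta .$$
For every function $g$,
$$\mathrm{Cov}(F,g(N))=\delta\,\big(\mathbb E_+g(N)-\mathbb E_-g(N)\big).\tag{8}$$
By monotonicity of $f$, the support of $\mathbb E_-$ lies strictly to the left of the support of $\mathbb E_+$.

**Step 1: from information to covariance.** Let $R:=F/\mu$, so that $\mathbb ER=1$ and $\mathbb E\sqrt R\le1$. Using $\log r\le2(\sqrt r-1)$,
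$$\mathbb E\Big[F\log\frac F\mu\Big]\le2\mu\,\mathbb E[R(\sqrt R-1)]\le2\mu\,\mathbb E[(R-1)(\sqrt R-1)]=\frac{2\,\mathrm{Cov}(F,\sqrt F)}{\sqrt\mu}.$$
The same bound holds for $1-F$ and $1-\mu$. Both covariances are nonnegative, and $\sqrt\mu$ and $\sqrt{1-\mu}$ are at least $\sigma$. Adding the two bounds gives $I\le2\,\mathrm{Cov}(F,u(F))/\sigma$.

Now average the inequality $u(f(y))-u(f(x))\le\omega(1+v(y)-v(x))$ over $x$ drawn from $\mathbb E_-$ and $y$ drawn from $\mathbb E_+$. With (8), this gives
$$I\le\frac{2\omega}\sigma\Big(\delta+\mathrm{Cov}(F,v(N))\Big).\tag{9}$$

**Step 2: control of $\delta$.** The laws of $N$ given $Y=1$ and given $Y=0$ are at total variation distance $\delta/\mu$ and $\delta/(1-\mu)$ from the law of $N$. By Pinsker's inequality,
$$I\ge\frac{2\delta^2}\mu+\frac{2\delta^2}{1-\mu}=\frac{2\delta^2}{\sigma^2}.\tag{10}$$

**Step 3: reduction to conditional means.** Let $a_y:=\mathbb E[N\mid Y=y]$. Then $\mathrm{Cov}(F,N)=\mathrm{Cov}(Y,N)=\sigma^2(a_1-a_0)$, and this is positive by (8).

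Put $a_+:=\mathbb E_+N$. The law $\mathbb E_+$ is the law of $N$ given $Y=1$, reweighted by $(1-\mu/F)_+$, which is nondecreasing in $N$. So $a_+\ge a_1>0$ by (F2).

Jensen's inequality gives $\mathbb E_+\sqrt N\le\sqrt{a_+}$. Under $\mathbb E_-$ we have $N\le a_+$, hence $\sqrt N\ge N/\sqrt{a_+}$. Therefore (8) gives
$$\mathrm{Cov}(F,\sqrt N)\le\frac{\delta\,(a_+-\mathbb E_-N)}{\sqrt{a_+}}=\frac{\mathrm{Cov}(F,N)}{\sqrt{a_+}}\le\frac{\sigma^2(a_1-a_0)}{\sqrt{a_1}}\le2\sigma^2(\sqrt{a_1}-\sqrt{a_0}).$$
By reflection, $\mathrm{Cov}(F,-\sqrt{d-N})\le2\sigma^2(\sqrt{d-a_0}-\sqrt{d-a_1})$. Adding,
$$\mathrm{Cov}(F,v(N))\le2\sigma^2\,(v(a_1)-v(a_0)).\tag{11}$$

**Step 4: the individual items.** Let $\bar a:=\mathbb EN$. We have
$$I(X_j;Y)=\sum_{y\in\{0,1\}}\mathbb P(Y=y)\,\mathrm{kl}\big(\mathbb E[X_j\mid Y=y]\,\big\|\,\mathbb EX_j\big).$$
Sum over $j$, and use the joint convexity of $\mathrm{kl}$ and then (F1):
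$$\begin{aligned}L&\ge d\mu\,\mathrm{kl}\Big(\frac{a_1}d\Big\|\frac{\bar a}d\Big)+d(1-\mu)\,\mathrm{kl}\Big(\frac{a_0}d\Big\|\frac{\bar a}d\Big)\\&\ge\frac\mu2\,(v(a_1)-v(\bar a))^2+\frac{1-\mu}2\,(v(a_0)-v(\bar a))^2\\&\ge\frac{\sigma^2}2\,(v(a_1)-v(a_0))^2 .\end{aligned}$$
The last step minimizes over the value of $v(\bar a)$. With (11), we get $\mathrm{Cov}(F,v(N))\le2\sigma\sqrt{2L}$. Inserting this and (10) into (9) proves the claim. ∎

### B.2 The whole run

*Proof of Theorem 2.* We may assume $\mathbb ET<\infty$. Let $m:=\lfloor n/d\rfloor\ge2$. Draw $d$ disjoint ordered blocks of $m$ items uniformly at random. Independently, draw i.i.d. uniform positions $W_1,\dots,W_d\in\{1,\dots,m\}$. Let the $j$th defective be the item in position $W_j$ of block $j$. The resulting set $\mathcal S$ is uniform.

Let $H_0$ consist of the blocks and the random seed of the scheme. It is independent of $W$. Let $H_t:=(H_0,Y_1,\dots,Y_t)$, with $Y_t:=0$ for $t>T$, and let $H$ be the entire history. Define
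$$A:=I(W;H),\qquad A':=\sum_{j=1}^dI(W_j;H).$$
Because the $W_j$ are independent, $A'\le A\le d\log m<\infty$.

**Upper bound on $A$.** Let $X_{t,j}$ indicate that the $j$th defective is in pool $t$, with $X_{t,j}:=0$ for $t>T$. It is a function of $W_j$ and $H_{t-1}$. Given $H_{t-1}$, the outcome $Y_t$ depends on $W$ only through $X_t$. The chain rule and data processing give
$$\sum_tI(X_t;Y_t\mid H_{t-1})=A,\qquad\sum_t\sum_jI(X_{t,j};Y_t\mid H_{t-1})\le A'\le A.\tag{12}$$
Since $\sqrt2\,\omega\sqrt r\le r/10+5\omega^2$ for $r\ge0$, Proposition 4 implies
$$I\le\tfrac1{10}I+\tfrac4{10}L+25\omega^2 .$$
Apply this conditionally on $H_{t-1}$ on the event $\{T\ge t\}$, which $H_{t-1}$ determines. Off this event, all the information terms vanish. Taking expectations, summing over $t$ and using (12), we get $A\le A/2+25\omega^2\,\mathbb ET$. Thus
$$A\le50\,\omega^2\,\mathbb ET.\tag{13}$$

**Lower bound on $A'$.** Consider the event that the $j$th defective belongs to $\hat{\mathcal S}$. Its probability, averaged over $j$, is $1-\mathrm{err}$. Under the product of the laws of $W_j$ and $H$, the same average is at most $1/m$, since the blocks are disjoint and $|\hat{\mathcal S}|=d$. Data processing and joint convexity yield
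$$A'\ge d\;\mathrm{kl}(1-\mathrm{err}\,\|\,1/m)\ge d\;\mathrm{kl}(3/4\,\|\,1/m)\ge\frac d6\log m.\tag{14}$$
For the last step, $\mathrm{kl}(3/4\|1/2)>0.13$ when $m=2$, and $\mathrm{kl}(3/4\|1/m)\ge\frac34\log m-0.57$ when $m\ge3$. Equations (13) and (14) prove the theorem. ∎

## C. Study of $h(f)$

### C.1 Hypergeometric pools

Fix a pool size $\chi$. Let $N=N_\chi$, with law $\pi(x)=\binom dx\binom{n-d}{\chi-x}/\binom n\chi$, and let $x_0$ be a mode of $\pi$. For $k\in\{0,\dots,d\}$, put $D_k:=1+|v(N)-v(k)|$.

**Lemma 1 (Overshoot).** *For every $k\ge x_0$, we have $\mathbb E[D_k^4\mathbf 1_{N\ge k}]\lesssim\mathbb P(N\ge k)$. Moreover, $\mathbb ED_{x_0}^4\lesssim1$.*

*Proof.* The support of $\pi$ is an interval, so the first claim is trivial unless $k<d$ and $\pi(k)>0$. For $x$ in the support,
$$\frac{\pi(x+1)}{\pi(x)}=\frac{d-x}{x+1}\cdot\frac{\chi-x}{n-d-\chi+x+1}.$$
Both factors are nonnegative and nonincreasing. Their product is at most $1$ at $x_0$, hence at $k$. So the second factor is at most $(k+1)/(d-k)$ for $x\ge k$. With $r:=\min\{k+1,d-k\}$, we obtain, for $i\ge0$ and $k+i$ in the support,
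$$\frac{\pi(k+i+1)}{\pi(k+i)}\le\frac{d-k-i}{d-k}\cdot\frac{k+1}{k+1+i}\le\frac r{r+i}.$$
Let $\ell:=\lceil\sqrt r\rceil$. For $i\ge\ell$, this ratio is at most $(1+1/\ell)^{-1}\le2^{-1/\ell}$. Also $\pi(k+\ell)\le\mathbb P(N\ge k)/\ell$, because $\pi$ is nonincreasing from $k$ on. Hence
$$\mathbb E[(N-k)^4\mid N\ge k]\le\ell^4+\frac1\ell\sum_{i\ge1}(\ell+i)^4\,2^{-i/\ell}\lesssim\ell^4\lesssim r^2 .$$
Finally, $v(k+i)-v(k)\le i/\sqrt{k+1}+i/\sqrt{d-k}\le2i/\sqrt r$, which proves the first claim.

For the second claim, apply the first to $N$ at $x_0$, and to $d-N$ at $d-x_0$. The latter variable has the law of $N_{n-\chi}$. ∎

**Lemma 2 (Control of the variance).** *With $F:=f(N)$ and $\mu:=\mathbb EF$, we have $\mathrm{Var}\,F\lesssim\omega^2\mu(1-\mu)$.*

*Proof.* By reflection, it suffices to show $\mathrm{Var}\,F\lesssim\omega^2\mu$. By (1), $|\sqrt F-\sqrt{f(k)}|\le\omega D_k$ for every $k$. With Lemma 1, this gives
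$$f(x_0)\le2\mu+2\omega^2\,\mathbb ED_{x_0}^2\lesssim\mu+\omega^2.\tag{15}$$

Suppose first that $\mu\ge\omega^2$. Then
$$|F-f(x_0)|\le\omega D_{x_0}\big(2\sqrt{f(x_0)}+\omega D_{x_0}\big)\lesssim\omega\sqrt\mu\,D_{x_0}^2 ,$$
and Lemma 1 concludes.

Suppose now that $\mu<\omega^2$. If $f(d)<\omega^2$, then $\mathbb EF^2\le\omega^2\mu$. Otherwise, let $k$ be the smallest integer with $k\ge x_0$ and $f(k)\ge\omega^2$. We have $f(k)\lesssim\omega^2$. This follows from (15) if $k=x_0$, and from $\sqrt{f(k)}\le\sqrt{f(k-1)}+3\omega\le4\omega$ if $k>x_0$. By Lemma 1,
$$\mathbb EF^2\le f(k)\,\mu+\mathbb E\big[(\sqrt{f(k)}+\omega D_k)^4\mathbf 1_{N\ge k}\big]\lesssim\omega^2\mu+\omega^4\,\mathbb P(N\ge k).$$
Markov's inequality gives $\mathbb P(N\ge k)\le\mu/\omega^2$, which finishes the proof. ∎

### C.2 Proof of Theorem 3

**Order of $h(f)$.** Lemma 2 says that $h(f)\gtrsim\omega^{-2}$.

For the reverse inequality, run the scheme of Theorem 1 with $\eta=d/4$. It has $\mathrm{err}\le1/4$ and uses $T\lesssim\omega^{-2}d\log m$ tests, where $m=\lfloor n/d\rfloor$. Use the construction of Appendix B.2. Given the seed, the blocks, the set $\mathcal S$ and the outcomes form a Markov chain in this order. The outcomes are also independent given $\mathcal S$ and the seed. So (14) gives
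$$\frac d6\log m\le A\le I(\mathcal S;Y_1,\dots,Y_T\mid\text{seed})\le\sum_{t=1}^TI(\mathcal S;Y_t\mid\text{seed})\le\frac T{h(f)},$$
where the last step is the upper bound in (F1). Hence $h(f)\lesssim\omega^{-2}$.

**Order of $\Gamma$.** We have $P_+=\mu+(1-p)\beta$ and $P_-=\mu-p\beta$. Both lie in $[0,1]$, and their difference is $\beta$. Therefore
$$\max\{\sigma^2,\beta\}\le\min\{P_+,1-P_-\}\le\min\{\mu,1-\mu\}+\beta\le2\sigma^2+\beta .$$
It follows that $\Gamma(p)\asymp d\log(2n/\varepsilon)/\kappa(p)$.

It remains to check that $\sup_p\kappa(p)\asymp\omega^2$. One direction is Proposition 3. For the other, Proposition 2 and Theorem 2 give, for every $p$ and every population size $n'\ge2d$,
$$\Big\lceil\frac{11d}{\kappa(p)}\log\frac{8n'}d\Big\rceil\ge\frac{d\log\lfloor n'/d\rfloor}{300\,\omega^2}.$$
Letting $n'\to\infty$ with $f$ and $d$ fixed yields $\kappa(p)\le3300\,\omega^2$. ∎

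## D. Simple test functions and decoding

### D.1 Proof of Proposition 5

1. Take $x=0$ and $y=d$, and use $u'\ge1$.

2. Taking $x=0$ and $y=1$ gives $\omega\ge\sqrt\rho/3$. If $\rho>1/2$, the bound $\omega\le2$ suffices. Otherwise, write $1-\rho=e^{-\gamma}$, with $\gamma\le2\rho$. Then $u(f(x))=G(\sqrt{\gamma x})$, where $G(r):=\sqrt{1-e^{-r^2}}-e^{-r^2/2}$. From $1-e^{-r^2}\ge r^2e^{-r^2}$ we get $G'(r)\le(1+r)e^{-r^2/2}\le2$. Since $\sqrt y-\sqrt x\le v(y)-v(x)$, it follows that $\omega\le2\sqrt{2\rho}$.

3. For the upper bound, it suffices to consider $b-g\le x<y\le b$. With $i:=y-x$, the numerator in Definition 1 is at most $2\sqrt{i/g}$. The denominator is at least $1+i/(2\sqrt b)\ge(2i/\sqrt b)^{1/2}$. So $\omega^2\le\min\{4,2\sqrt b/g\}$. For the lower bound, take $y=b$ and $i=\min\{g,\lceil\sqrt b\rceil\}$. The numerator is at least $\sqrt{i/g}$. Since $b\le d/2$, the denominator is at most $1+2i/\sqrt b\le5$. ∎

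### D.2 Proof of Proposition 6

**Lower bound.** We use the notation of Appendix B.2 and a standard cut-set argument. Write $W_{-j}$ for the positions other than $W_j$. By independence and the chain rule,
$$A'\le\sum_jI(W_j;H\mid W_{-j})=\sum_t\sum_jI(W_j;Y_t\mid W_{-j},H_{t-1}).$$
Fix $t$. Put $q:=\frac1d\sum_kX_{t,k}$ and $q_j:=\frac1{d-1}\sum_{k\ne j}X_{t,k}$. The variable $q_j$ is a function of $(W_{-j},H_{t-1})$. Hence the term indexed by $(t,j)$ is at most $\mathbb E[\mathbf 1_{T\ge t}\,\mathrm{kl}(\varphi(q)\|\varphi(q_j))]$.

We have $q_j-q=(q-X_{t,j})/(d-1)$ and $\sum_j(q-X_{t,j})^2=d\,q(1-q)$. The derivative $\varphi'$ is uniformly continuous, and $\varphi$ stays away from $0$ and $1$. A Taylor expansion therefore gives, uniformly in $X_t$,
$$\sum_j\mathrm{kl}(\varphi(q)\|\varphi(q_j))=\frac{d\,q(1-q)\,(\varphi'(q)^2+o(1))}{2(d-1)^2\,\varphi(q)(1-\varphi(q))}\le\frac{J+o(1)}{2d}.$$
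Thus $A'\le(J+o(1))\,\mathbb ET/(2d)$. The first inequality in (14) gives $A'\ge(1-o(1))\,d\log(n/d)$, and the claim follows.

**Upper bound.** Since $J>0$, a maximizer $p$ lies in $(0,1)$. We have $\mu(p)\to\varphi(p)$ and $d\beta(p)\to\varphi'(p)$, so $\kappa(p)=(J+o(1))/d$. Choose $\xi\in(0,1)$ with $(1-\xi)^2(1+\epsilon/2)>1$, and take $\tau=(1-\xi)\beta(p)$ in (2).

For $j\notin\mathcal S$, the variable $V$ of Appendix A.1 is centered, with variance $p(1-p)\sigma^2$. By (F3) with $M=1$,
$$\mathbb P(\hat\beta_j>\tau)\le\exp\Big(-\frac{(1-\xi)^2\,T\kappa(p)}{2d}\Big)=o(d/n).$$
For $j\in\mathcal S$, Chebyshev's inequality gives $\mathbb P(\hat\beta_j\le\tau)\le d/(\xi^2T\kappa(p))\to0$. By (2), $\mathrm{err}\to0$. ∎

### D.3 Proof of Proposition 7

If $n\le B^2$, use Theorem 1 directly. Otherwise, label the items $0,\dots,n-1$ and write each label $j$ in base $B$, with digits $j_0,\dots,j_R$. Here $j_0$ is the least significant digit, and $R\le\log n/\log B\le2B$.

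Two distinct uniform items share the digit $j_0$ with probability at most $1/B$. So, with probability at least $1-\eta/2$, the defectives have distinct digits $j_0$. Fix such a set $\mathcal S$.

For each $r\in\{1,\dots,R\}$, group the items into $B^2$ superpixels according to the pair $(j_0,j_r)$. Some superpixels may be empty. Exactly $d$ of them contain a defective, and each of these contains only one. Apply Theorem 1 with the superpixels as items and with error probability $\eta/(2R)$. The number of tests for this value of $r$ is
$$\lesssim\omega^{-2}d\log(4B^2R/\eta)\lesssim\omega^{-2}d\log B .$$

With probability at least $1-\eta/2$, all $R$ runs succeed. We then know the pairs $(j_0,j_r)$ of all defectives, and matching them by $j_0$ recovers $\mathcal S$. All pools are fixed in advance, and their total number is $\lesssim\omega^{-2}d\log n$. Each test contributes to $B^2$ scores, which gives the decoding time. ∎

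### D.4 Proof of Remark 1

Fix an even $d\ge4$ and let $n\to\infty$.

For an adaptive scheme, split the items into $2d^2$ residue classes. With probability at least $3/4$, the defectives fall in distinct classes. Testing all unions of $d/2$ classes then identifies these classes. Run a binary search in each of them, padding every pool with $d/2-1$ other defective classes. This uses $d\log_2n+O_d(1)$ tests.

For a non-adaptive scheme, each pool is positive with probability at most $\binom d{d/2}2^{-d}+o(1)\le d^{-1/2}$. Each outcome thus has entropy $\lesssim(\log d)/\sqrt d$. By Fano's inequality, success with probability $3/4$ requires $\gtrsim d^{3/2}\log n/\log d$ tests. ∎

## E. Technical results

We write $\mathrm{kl}(a\|b)$ for the relative entropy between Bernoulli laws with means $a$ and $b$. Besides the basic rules of information theory, the proofs use the following standard facts.

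**(F1) Comparison of divergences.** For $a\in[0,1]$ and $b\in(0,1)$,
$$\tfrac12(u(a)-u(b))^2\le(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2\le\mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)} .$$

**(F2) Chebyshev's association inequality.** Two bounded functions of one real random variable have nonnegative covariance if both are nondecreasing or both are nonincreasing.

**(F3) Bernstein's inequality.** Let $V_1,\dots,V_T$ be i.i.d., with variance at most $Q$ and $|V_1-\mathbb EV_1|\le M$. For $r>0$,
$$\mathbb P\Big(\frac1T\sum_tV_t-\mathbb EV_1\ge r\Big)\le\exp\Big(-\frac{Tr^2}{2Q+2Mr/3}\Big).$$

**(F4) Binomial median** (Kaas and Buhrman, 1980). If a binomial variable $N$ has an integer mean $x$, then $\mathbb P(N\ge x)\ge1/2$ and $\mathbb P(N\le x)\ge1/2$.
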